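# A Short Convergence Analysis of the Regularized Newton Method without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ueda and Yamashita proved three properties of their adaptive regularized Newton method. (a) It converges globally. (b) It converges superlinearly under a local error bound. (c) It reaches $\|\nabla f(x_k)\|\le\epsilon$ within $O(\epsilon^{-2})$, $O(\epsilon^{-5/3})$ and $O(\epsilon^{-1})$ iterations for nonconvex, convex and strongly convex $f$, respectively. We give a short, self-contained proof of all three. Properties (a) and (c) follow from one descent inequality, which needs neither a Lipschitz continuous Hessian nor an estimate of the gradient at the next iterate. It gives the bounds $O(\epsilon^{-2})$, $O(\epsilon^{-1})$ and $O(\log\epsilon^{-1})$ for every regularization exponent in $[0,2]$. The finer bounds that Ueda and Yamashita derive from Lipschitz continuity follow, with better exponents, from one more telescoping sum.

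**Keywords** Regularized Newton methods, Global complexity bound, Local error bound, Superlinear convergence

**Mathematics Subject Classification** 90C30, 65K05, 49M15

## 1 Introduction

We are concerned with the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x),\tag{1.1}$$

for a function $f:\mathbb R^n\to\mathbb R$ of class $C^2$. At an iterate $x_k$, put $g_k:=\nabla f(x_k)$, $H_k:=\nabla^2f(x_k)$ and $\Lambda_k:=\max(0,-\lambda_{\min}(H_k))$. Let $J_g(\epsilon)$ be the least $k$ with $\|g_k\|\le\epsilon$, and let $J_f(\epsilon)$ be the least $k$ with $f(x_k)-\inf f\le\epsilon$.

The method of Ueda and Yamashita [9] adds $(c\Lambda_k+\nu\|g_k\|^\delta)I$ to the Hessian, takes the full Newton step, and adjusts $\nu$ by a ratio test. Their main result has three parts.

- **(a)** If the iterates are bounded, the method stops at a stationary point or $\liminf_k\|g_k\|=0$ [9, Theorem 3.1].
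- **(b)** If $0<\delta<1$, the method converges with order $1+\delta$ near a local minimizer around which $\nabla^2f$ is Lipschitz continuous and $\|\nabla f\|$ is an error bound [9, Theorem 4.1].
- **(c)** Let the iterates be bounded and $\nabla^2 f$ be Lipschitz continuous. Then $J_g=O(\epsilon^{-2})$ for $\delta\le1/2$, and $J_g=O(\epsilon^{-\frac{2+\delta}{1+\delta}})$ if $f$ is also convex. For strongly convex $f$ and $\delta\le1$, $J_g=O(\epsilon^{-\frac2{1+\delta}})$ [9, Theorems 5.2, 5.4, 5.7].

They supplement (c) with bounds on $J_f$, and with a bound for nonconvex problems in which $\Lambda_k=O(\|g_k\|^\delta)$. Their global analysis takes seventeen lemmas. It treats (a) and (c) separately and uses nested case distinctions to bound the decrease of $f$ by powers of $\|g_{k+1}\|$.

Shorter analyses have since been found for related methods with convex $f$ and $\delta=1/2$. They give the better bound $J_f=O(\epsilon^{-1/2})$. Mishchenko [7] divides the iterations into two classes according to the ratio $\|g_{k+1}\|/\|g_k\|$. Doikov and Nesterov [4] apply the arithmetic–geometric mean inequality across the iterations, and bound $J_g$ by a further two-stage argument. Bergou, Kissami, Takeda and Richtárik [1] build a Lyapunov function by means of Young's inequality. Each of these proofs estimates $\|g_{k+1}\|$ through the Lipschitz continuity of the Hessian and then solves a nonlinear recurrence.

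Our main observation is that (a) and (c) require neither step. They do not even require a uniform bound on $\nu$. It suffices to bound $\nu$ in terms of $e_k:=\min_{j\le k}\|g_j\|$, which gives in a few lines

$$f(x_k)-f(x_{k+1})\ \ge\ p\,e_k^{\delta}\,\|g_k\|^{2-\delta}\tag{1.2}$$

for a constant $p>0$. Both (a) and (c) follow by summation. For (b), we compare the step directly with the displacement to a nearest solution, which removes the eigenvalue case analysis of [9]. For the two supplementary bounds that (1.2) does not give, we use an inequality that is linear in $\|g_k\|$ and $\|g_{k+1}\|$ and therefore telescopes.

The table compares the orders obtained. The letter L marks the use of a Lipschitz continuous Hessian.

| Case | Ueda and Yamashita [9] | This paper |
|---|---|---|
| Nonconvex, $J_g$ | $\epsilon^{-2}$ (L, $\delta\le\frac12$) | $\epsilon^{-2}$ ($\delta\le2$) |
| Convex, $J_g$ | $\epsilon^{-\frac{2+\delta}{1+\delta}}$ (L, $\delta\le\frac12$) | $\epsilon^{-1}$ ($\delta\le2$) |
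| Strongly convex, $J_g$ | $\epsilon^{-\frac{2}{1+\delta}}$ (L, $\delta\le1$) | $\log\epsilon^{-1}$ ($\delta\le2$) |
| Strongly convex, $J_f$ | $\log\epsilon^{-1}$ (L, $\delta\le1$) | $\log\epsilon^{-1}$ ($\delta\le2$) |
| $\Lambda_k=O(\lVert g_k\rVert^\delta)$, $J_g$ | $\epsilon^{-\frac{2+\delta}{1+\delta}}$ (L, $\delta\le\frac12$) | $\epsilon^{-(2-\delta)}$ (L, $\delta\le\frac12$) |
| Convex, $J_f$ | $\epsilon^{-\frac1{1+\delta}}$ (L, $\delta\le\frac12$) | $\epsilon^{-(1-\delta)}$ (L, $\delta\le\frac12$) |

Several ingredients have precedents. Obtaining steepest descent bounds for a Newton-type method from a first-order decrease is a familiar strategy for cubic regularization and trust-region methods [2, 5]. Diouane, Habiboullah and Orban [3] use the smallest gradient norm so far to control a trust-region radius. Restarting the summation at a later iterate to bound the gradient of a convex function appears in Nesterov [8]. Our local argument follows the outline of [6, 9, 10], and its estimate of $\Lambda_k$ is from [10]. Inequality (5.4) is the analogue of a basic estimate in [4, 7], and our treatment of it is a linear variant of the use of Young's inequality in [1]. No result of these papers is assumed below.

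Section 2 recalls the method. Sections 3, 4 and 5 prove (a), (b) and (c), and Section 6 contains closing comments.

Norms are Euclidean for vectors and spectral for matrices. We write $A\preceq A'$ when $A'-A$ is positive semidefinite, $B(x,r)$ for the closed ball of radius $r$ about $x$, and $f_k$ for $f(x_k)$.

## 2 The algorithm

For $g_k\ne0$ and $\nu>0$, define

$$\mu_k(\nu):=c\Lambda_k+\nu\|g_k\|^\delta,\qquad M_k(\nu):=H_k+\mu_k(\nu)I,\qquad d_k(\nu):=-M_k(\nu)^{-1}g_k,$$

where $c>1$ and $\delta\ge0$. The inverse exists because

$$M_k(\nu)\succeq\nu\|g_k\|^\delta I.\tag{2.1}$$

The step $d_k(\nu)$ minimizes the model $f_k+g_k^Td+\frac12d^TM_k(\nu)d$. The actual decrease divided by the decrease of this model is

$$\rho_k(\nu):=\frac{f_k-f(x_k+d_k(\nu))}{\frac12d_k(\nu)^TM_k(\nu)d_k(\nu)}.$$

**The Adaptive Regularized Newton Method [9]**

**Step 0:** Fix $x_0$, $\nu_0\ge\nu_{\min}>0$, $1<\gamma_1\le\gamma_2$ and $0<\eta_1\le\eta_2\le1$. Let $k:=0$.

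**Step 1:** Stop if $g_k=0$. Otherwise let $\nu:=\nu_k$.

**Step 2:** While $\rho_k(\nu)<\eta_1$, replace $\nu$ by a number in $[\gamma_1\nu,\gamma_2\nu]$. Call the final value $\nu_k^*$.

**Step 3:** Let $x_{k+1}:=x_k+d_k(\nu_k^*)$. Pick $\nu_{k+1}$ in $[\nu_k^*,\gamma_1\nu_k^*]$ if $\rho_k(\nu_k^*)<\eta_2$, and in $[\nu_{\min},\nu_k^*]$ otherwise. Increase $k$ by one and return to Step 1.

We assume $g_0\neq0$, and every statement about the $k$-th step presupposes $g_k\ne0$. All values of $\nu$ are at least $\nu_{\min}$. With $d_k:=d_k(\nu_k^*)$ and $M_k:=M_k(\nu_k^*)$, the acceptance test reads

$$f_k-f_{k+1}\ \ge\ \frac{\eta_1}2\,d_k^TM_kd_k\ =\ \frac{\eta_1}2\,g_k^TM_k^{-1}g_k.\tag{2.2}$$

Let $S_k(\nu)$ be the segment from $x_k$ to $x_k+d_k(\nu)$. The following lemma describes when $\nu$ stops growing.

**Lemma 2.1.**

(a) *If $\nabla^2f(y)\preceq M_k(\nu)$ for all $y\in S_k(\nu)$, then $\rho_k(\nu)\ge1$. In particular, Step 2 is finite.*

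(b) *If $\rho_j(\nu)\ge1$ for all $j\le k$ and all $\nu\ge\max(\bar\nu,\nu_{\min})$, then $\nu_k^*\le\max(\nu_0,\gamma_2\bar\nu)$.*

**Proof.** (a) Write $d=d_k(\nu)$ and $M=M_k(\nu)$. Since $g_k=-Md$, Taylor's theorem gives $y\in S_k(\nu)$ with

$$f_k-f(x_k+d)=d^TMd-\tfrac12d^T\nabla^2f(y)d\ \ge\ \tfrac12d^TMd.$$

By (2.1), $d\to0$ and $\lambda_{\min}(M)\to\infty$ as $\nu\to\infty$. So the hypothesis holds for all large $\nu$.

(b) Steps 2 and 3 raise $\nu$ only from a value whose ratio is below $1$, hence from a value below $\bar\nu$. They raise it by a factor of at most $\gamma_2$. □

## 3 Global convergence

Only boundedness of the iterates is required in this section.

**Assumption 1.** *The iterates lie in a compact set $\Omega$.*

Fix a number $U\ge\nu_0\|g_0\|^\delta$ that bounds both $\|\nabla f\|$ and $\|\nabla^2f\|$ on the compact set $\Omega+B(0,1)$, and put

$$e_k:=\min_{j\le k}\|g_j\|,\qquad p:=\frac{\eta_1}{2(1+c+\gamma_2)U}.$$

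We begin with the descent inequality (1.2).

**Lemma 3.1.** *Under Assumption 1,*

$$f_k-f_{k+1}\ge p\,e_k^\delta\|g_k\|^{2-\delta}.$$

*In particular, $f_k-f_{k+1}\ge p\,e_k^2$ when $\delta\le2$.*

**Proof.** Let $j\le k$ and $\nu\ge Ue_k^{-\delta}$. By (2.1), $M_j(\nu)\succeq UI$, so $\|d_j(\nu)\|\le1$. Hence $\nabla^2f\preceq UI\preceq M_j(\nu)$ on $S_j(\nu)$, and $\rho_j(\nu)\ge1$ by Lemma 2.1 (a). Since $\nu_0\le Ue_k^{-\delta}$, Lemma 2.1 (b) gives $\nu_k^*\le\gamma_2Ue_k^{-\delta}$. Therefore

$$\|M_k\|\le(1+c)U+\gamma_2U\left(\frac{\|g_k\|}{e_k}\right)^{\delta}\le(1+c+\gamma_2)U\left(\frac{\|g_k\|}{e_k}\right)^{\delta}.$$

Now use $g_k^TM_k^{-1}g_k\ge\|g_k\|^2/\|M_k\|$ in (2.2). □

Property (a) follows at once.

**Theorem 3.1.** *Under Assumption 1, for any $\delta\ge0$, either $g_k=0$ for some $k$ or $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose that no $g_k$ vanishes. The sequence $\{f_k\}$ is decreasing and bounded below, so Lemma 3.1 gives $pU^{-\delta}e_k^{2+\delta}\le f_k-f_{k+1}\to0$. Thus $e_k\to0$, and since every $\|g_k\|$ is positive, the lower limit is zero. □

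## 4 Local convergence

Let $X^*$ be the set of local minimizers of $f$. As in [9], $\operatorname{dist}(x,X^*)$ denotes $\min_{y\in X^*}\|x-y\|$, so that nearest points are understood to exist. We work under the hypotheses of [9, Theorem 4.1].

**Assumption 2.** *We have $0<\delta<1$, and there are $x^*\in X^*$ and $b,L,\kappa>0$ such that*

(a) *$\nabla^2f$ is $L$-Lipschitz continuous on $B(x^*,b)$;*

(b) *$\kappa\operatorname{dist}(x,X^*)\le\|\nabla f(x)\|$ for all $x\in B(x^*,b)$.*

If $\nabla^2f$ is $L$-Lipschitz continuous on the segment from $x$ to $x+d$, integration along it gives

$$\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|\le\tfrac L2\|d\|^2.\tag{4.1}$$

We first record what Lipschitz continuity says about a trial step.

**Lemma 4.1.** *Let $\nabla^2f$ be $L$-Lipschitz continuous on $S_k(\nu)$, and write $d=d_k(\nu)$.*

(a) *If $L\|d\|\le\nu\|g_k\|^\delta$, then $\rho_k(\nu)\ge1$.*

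(b) *$\|\nabla f(x_k+d)\|\le\big(\mu_k(\nu)+\frac L2\|d\|\big)\|d\|$.*

**Proof.** In (a), $\nabla^2f\preceq H_k+L\|d\|I\preceq M_k(\nu)$ on $S_k(\nu)$, so Lemma 2.1 (a) applies. Part (b) follows from (4.1) and $g_k+H_kd=-\mu_k(\nu)d$. □

Next we examine one iteration near $x^*$.

**Lemma 4.2.** *Under Assumption 2, there are $r,C>0$ with the following property. If $x_k\in B(x^*,r)$ and $\nu_k\le\nu_0$, then the first trial step is accepted, $\nu_{k+1}\le\nu_0$, and*

$$\|d_k\|\le C\|g_k\|,\qquad\|g_{k+1}\|\le C\|g_k\|^{1+\delta}\le\tfrac12\|g_k\|.\tag{4.2}$$

**Proof.** Put $t:=\|g_k\|$. Since $\nabla f(x^*)=0$, we can make $t$ uniformly small by reducing $r$. Begin with $r\le b/2$ such that $t\le1$. Write $\mu,M,d$ for $\mu_k(\nu_k),M_k(\nu_k),d_k(\nu_k)$. The constants in $O(\cdot)$ depend only on $L,\kappa,c,\nu_0,\nu_{\min}$.

Let $\bar x\in X^*$ be nearest to $x_k$, and let $u:=x_k-\bar x$. Then $\bar x\in B(x^*,b)$ and $\|u\|\le t/\kappa$. From $\nabla^2f(\bar x)\succeq0$ we get $\Lambda_k\le L\|u\|$, so $\mu=O(t^\delta)$. From $\nabla f(\bar x)=0$ and (4.1) we get

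$$\|g_k-Mu\|\le\tfrac L2\|u\|^2+\mu\|u\|=O(t^{1+\delta}).$$

By (2.1), $\|M^{-1}\|=O(t^{-\delta})$. Hence

$$\|d\|=\|u+M^{-1}(g_k-Mu)\|=O(t).$$

For small $r$, it follows that $S_k(\nu_k)\subseteq B(x^*,b)$ and, since $\delta<1$, that $L\|d\|\le\nu_{\min}t^\delta$. Lemma 4.1 (a) gives $\rho_k(\nu_k)\ge1$, so $d_k=d$ and $\nu_{k+1}\le\nu_k$. Lemma 4.1 (b) gives $\|g_{k+1}\|=O(t^{1+\delta})$. These estimates determine $C$. Since $\delta>0$, a last reduction of $r$ ensures $Ct^\delta\le\frac12$. □

Iterating the lemma proves property (b).

**Theorem 4.1.** *Let Assumption 2 hold and let $x_0$ be sufficiently close to $x^*$. Then the iterates stay in $B(x^*,r)$ and converge to, or stop at, a point $\hat x\in X^*$. Each of the sequences $a_k=\|g_k\|$, $a_k=\operatorname{dist}(x_k,X^*)$ and $a_k=\|x_k-\hat x\|$ tends to zero with $a_{k+1}=O(a_k^{1+\delta})$.*

**Proof.** Take $x_0$ so close to $x^*$ that $\|x_0-x^*\|+2C\|g_0\|\le r$. Whenever (4.2) holds,

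$$\|x_{k+1}-x_k\|\le2C\big(\|g_k\|-\|g_{k+1}\|\big),\tag{4.3}$$

so $\|x_k-x^*\|+2C\|g_k\|$ does not increase at that step. By induction, Lemma 4.2 applies at every step.

Summing (4.3) shows that the iterates have a limit $\hat x$ with $\|x_k-\hat x\|\le2C\|g_k\|$. By (4.2), $\nabla f(\hat x)=0$, and so $\hat x\in X^*$ by Assumption 2 (b). If $L_g$ is a Lipschitz constant of $\nabla f$ on $B(x^*,b)$, then

$$L_g^{-1}\|g_k\|\le\operatorname{dist}(x_k,X^*)\le\|x_k-\hat x\|\le2C\|g_k\|.$$

All three sequences therefore have the order given by (4.2). □

## 5 Global complexity bound

Assumption 1 is in force throughout this section, so $J_g(\epsilon)$ is finite for every $\epsilon>0$ by Theorem 3.1. Put $\alpha_k:=f_k-\min_\Omega f$. We count iterations from an arbitrary index $i$, because the convex bounds then follow from the nonconvex ones.

### 5.1 Nonconvex case

The first bound in (c) is the sum of the inequalities in Lemma 3.1.

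**Theorem 5.1.** *Let Assumption 1 hold and let $\delta\le2$. For every $i\le J_g(\epsilon)$,*

$$J_g(\epsilon)-i\le\frac{\alpha_i}{p\,\epsilon^2}.\tag{5.1}$$

*In particular, $J_g(\epsilon)=O(\epsilon^{-2})$.*

**Proof.** For $i\le k<J_g(\epsilon)$ we have $e_k>\epsilon$, so $f_k-f_{k+1}\ge p\epsilon^2$. These decreases add up to at most $\alpha_i$. □

The rest of this subsection is not needed for (c). It concerns the supplementary bounds of [9], for which we assume the following.

**Assumption 3.** *We have $\delta\le1/2$, and there are $L,\kappa'>0$ such that, for every $k$,*

(a) *$\nabla^2f$ is $L$-Lipschitz continuous on $S_k(\nu)$ for all $\nu\ge\nu_{\min}$;*

(b) *$\Lambda_k\le\kappa'\|g_k\|^\delta$.*

The hypotheses of [9, Theorem 5.3] imply this assumption. There, $\nabla^2f$ is Lipschitz continuous on $\Omega+B(0,U_g^{1-\delta}/\nu_{\min})$ with $U_g\ge\sup_k\|g_k\|$, and this set contains all the segments by (2.1). Also, $\Lambda_k=O(\|g_k\|^{\bar\delta})$ for some $\bar\delta\ge\delta$, which gives (b) because the gradients are bounded.

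**Lemma 5.1.** *Let Assumptions 1 and 3 (a) hold with $\delta\le1/2$. Put $\bar\nu:=LU^{1-2\delta}/\nu_{\min}$ and $\nu_{\max}:=\max(\nu_0,\gamma_2\bar\nu)$. Then*

$$L\|d_k(\nu)\|\le\bar\nu\|g_k\|^\delta\qquad\text{for all }\nu\ge\nu_{\min}.\tag{5.2}$$

*Moreover, $\nu_k^*\le\nu_{\max}$, and Step 2 tries at most $1+\log_{\gamma_1}(\nu_{\max}/\nu_{\min})$ values.*

**Proof.** By (2.1), $\|d_k(\nu)\|\le\|g_k\|^{1-\delta}/\nu_{\min}$, which gives (5.2). Lemmas 4.1 (a) and 2.1 (b) then give $\nu_k^*\le\nu_{\max}$. Each rejection multiplies $\nu$ by at least $\gamma_1$, whence the last claim. □

With these constants, put

$$A:=c\kappa'+\nu_{\max}+\frac{\bar\nu}2,\qquad K:=\frac{2A^2}{\eta_1\nu_{\min}}.$$

The next proof shows that each step halves the gradient norm, up to an error proportional to the decrease of $f$.

**Theorem 5.2.** *Let Assumptions 1 and 3 hold. For every $i\le J_g(\epsilon)$,*

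$$J_g(\epsilon)-i\le\frac{2\|g_i\|}{\epsilon}+\frac{K\alpha_i}{\epsilon^{2-\delta}}.\tag{5.3}$$

*In particular, $J_g(\epsilon)=O(\epsilon^{-(2-\delta)})$.*

**Proof.** Lemmas 4.1 (b) and 5.1 and Assumption 3 (b) give $\|g_{k+1}\|\le A\|g_k\|^\delta\|d_k\|$. By (2.1) and (2.2), $f_k-f_{k+1}\ge\frac12\eta_1\nu_{\min}\|g_k\|^\delta\|d_k\|^2$. Hence

$$\|g_{k+1}\|^2\le K\|g_k\|^\delta(f_k-f_{k+1}).\tag{5.4}$$

Let $k<J_g(\epsilon)$. Then $\|g_k\|^\delta\le\epsilon^{\delta-1}\|g_k\|$, and the inequality $2\sqrt{st}\le s+t$ turns (5.4) into

$$2\|g_{k+1}\|\le\|g_k\|+K\epsilon^{\delta-1}(f_k-f_{k+1}).$$

Consequently,

$$\epsilon<\|g_k\|\le2\big(\|g_k\|-\|g_{k+1}\|\big)+K\epsilon^{\delta-1}(f_k-f_{k+1}).$$

Sum over $i\le k<J_g(\epsilon)$ and divide by $\epsilon$. □

**Remark 5.1.** Since $(2-\delta)(1+\delta)\le2+\delta$, Theorem 5.2 implies the order of [9, Theorem 5.3]. For $\delta=1/2$ it replaces $\epsilon^{-5/3}$ by $\epsilon^{-3/2}$.

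### 5.2 Convex case

Let $f$ be convex, and let $D$ be the diameter of $\Omega$. By Theorem 3.1 and compactness, $\Omega$ contains a stationary point $x^*$, which is a global minimizer. Thus

$$\alpha_k=f_k-f(x^*)\le g_k^T(x_k-x^*)\le D\|g_k\|,\tag{5.5}$$

and so $J_f(\epsilon)\le J_g(\epsilon/D)$. We now count the iterations needed to pass from accuracy $2\epsilon$ to accuracy $\epsilon$.

**Theorem 5.3.** *Let $f$ be convex and let Assumption 1 hold.*

(a) *If $\delta\le2$, then $J_g(\epsilon)\le4D/(p\epsilon)$.*

(b) *If $\delta\le1/2$ and Assumption 3 (a) holds, then $J_g(\epsilon)$ and $J_f(\epsilon)$ are $O(\epsilon^{-(1-\delta)})$.*

**Proof.** Take $i=J_g(2\epsilon)$. Then $\|g_i\|\le2\epsilon$, and $\alpha_i\le2D\epsilon$ by (5.5). Assumption 3 (b) holds because $\Lambda_k=0$. In the two cases, (5.1) and (5.3) give respectively

$$J_g(\epsilon)-J_g(2\epsilon)\le\frac{2D}{p\epsilon},\qquad\qquad J_g(\epsilon)-J_g(2\epsilon)\le4+\frac{2KD}{\epsilon^{1-\delta}}.$$

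Let $m\ge0$ be the least integer with $2^m\epsilon\ge\|g_0\|$, so that $J_g(2^m\epsilon)=0$. Add these inequalities at the accuracies $\epsilon,2\epsilon,\dots,2^{m-1}\epsilon$ and sum the geometric series. The first gives (a). The second gives $J_g(\epsilon)\le4m+7KD\epsilon^{-(1-\delta)}$, since $2/(1-2^{-1/2})<7$. As $m=O(\log\epsilon^{-1})$ and $J_f(\epsilon)\le J_g(\epsilon/D)$, this proves (b). □

**Remark 5.2.** Part (a) alone improves the bound $O(\epsilon^{-5/3})$ of [9, Theorem 5.4]. Part (b) implies [9, Theorem 5.5], because $1-\delta\le1/(1+\delta)$. For $\delta=1/2$ it matches the order known for the methods of [4, 7].

### 5.3 Strongly convex case

Here Lemma 3.1 gives a linear rate directly.

**Theorem 5.4.** *Let $f$ be strongly convex with modulus $\sigma>0$, let Assumption 1 hold, and let $\delta\le2$. Then*

$$\alpha_{k+1}\le(1-2\sigma p)\alpha_k,$$

*and both $J_f(\epsilon)$ and $J_g(\epsilon)$ are $O(\log\epsilon^{-1})$.*

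**Proof.** Minimizing both sides of $f(x_j+d)\ge f_j+g_j^Td+\frac\sigma2\|d\|^2$ over $d$ gives $2\sigma\alpha_j\le\|g_j\|^2$. Since $\alpha_k\le\alpha_j$ for $j\le k$, we obtain $2\sigma\alpha_k\le e_k^2$. Lemma 3.1 now gives

$$\alpha_k-\alpha_{k+1}\ge p\,e_k^2\ge2\sigma p\,\alpha_k,$$

which proves the contraction and the bound on $J_f$. It also shows that $\alpha_k>p\epsilon^2$ for $k<J_g(\epsilon)$. Hence $J_g(\epsilon)\le J_f(p\epsilon^2)$. □

**Remark 5.3.** Theorem 5.4 implies the rates in [9, Theorems 5.7 and 5.8]. If also $\delta\le1$ and Assumption 3 (a) holds, then $\|d_k(\nu)\|\le\|g_k\|/\sigma$ gives (5.2) with $\bar\nu:=LU^{1-\delta}/\sigma$, and the rest of Lemma 5.1 follows unchanged. So the number of inner iterations is uniformly bounded in both settings where [9, Theorems 5.1 and 5.6] assert this.

## 6 Concluding remarks

We have reproved the convergence and complexity results of [9] for the same algorithm, under the same or weaker hypotheses. The constants differ from those in [9], and every order is at least as good. Global convergence and the three principal complexity bounds rest on Lemma 3.1, which uses only bounds on the gradient and Hessian near the iterates. Lipschitz continuity of the Hessian enters only in the superlinear rate, the uniform bound on inner iterations, and the finer exponents of Theorems 5.2 and 5.3 (b).
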